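# A Short Proof That ReLU Networks Can Generate All Similar Strings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A basic question about generative networks is how many nodes and layers suffice to produce exactly the data that resemble a given object. Let $e$ be a string of length $n$ over an alphabet of size $m$. Ghafoor and Akutsu showed that the strings within edit distance $d$ of $e$ can be generated by a rectified linear unit (ReLU) network of constant depth and size $\mathcal{O}(\max(md,nd))$. Their proof joins a pre-processing network to separate networks for substitution, deletion and insertion. We give a short, self-contained proof that treats the three operations together, by locating each edit relative to the symbols that stay unchanged. The resulting network is described by four equations, has eight layers instead of twenty-two, and has size $\mathcal{O}(nd)$ for every alphabet.

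**INDEX TERMS** ReLU neural network, generative network, edit distance, Hamming distance.

## I. INTRODUCTION

A generative network turns an input vector into a data instance, so its power can be measured by the set of instances it produces. It is natural to ask how large a network must be for this set to equal a prescribed one.

The corresponding question for functions has a long history. Hornik et al. [1] proved that one hidden layer suffices for universal approximation. Telgarsky [2] showed that additional layers can save exponentially many nodes. Kumano and Akutsu [3] studied the size of networks that represent random forests.

Ghafoor and Akutsu [4] took up the question for strings, motivated by the comparison of biological sequences. Their main result [4, Theorem 5] states that a ReLU network of constant depth and size $\mathcal{O}(\max(md,nd))$ generates all strings within edit distance $d$ of a given string of length $n$ over $m$ symbols. Their network discards repeated positions, cancels operations in excess of $d$, and sorts the insertion positions. It substitutes, deletes and inserts with three different subnetworks. The same authors later treated trees [5] and graphs [6], again building a network for each operation and then combining them. We are not aware of an earlier simplification of the proof for strings.

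Our proof rests on a different encoding of the edits.

- An edit is located by the number of *unchanged* symbols to its left. Several edits can then share a location, so repetitions need not be removed.
- There are $d$ edits, each of which may remove one symbol and may create one symbol. This covers all three operations, and the bound $d$ cannot be exceeded.
- The new symbols are read from left to right from a separate list, so nothing has to be sorted.

The other ingredients are known. Proposition 1 is a form of the description of edit distance by traces due to Wagner and Fischer [7]. Proposition 2 is a variant of the masking by a large constant used throughout [4]; see also Chatterjee and Sudijono [8] for ReLU encodings of conditional statements. Placing items by prefix counts is standard in parallel computing [9], and summing over the possible shifts of a symbol appears in [4, Eqs. (16)–(17), (28)–(33)]. We prove everything that we use.

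Throughout, $\Sigma=\{1,\ldots,m\}$ and $\mathrm{ReLU}(a)=\max(0,a)$. The bracket $[P_1,\ldots,P_t]$ is $1$ if all the conditions $P_1,\ldots,P_t$ hold, and $0$ otherwise. Networks are layered, with ReLU hidden nodes and affine output nodes. As in [4], size is the number of nodes, and the input and output layers are included when layers are counted.

Section II proves the main theorem. Section III specializes the network to a single kind of operation, and Section IV concludes. The special cases are verified in the Appendix.

## II. $E_d$-GENERATIVE RELU

We need one fact about strings and one about the ReLU function.

*Proposition 1: Strings $e$ and $y$ have edit distance at most $d$ if and only if there are symbols $u_1,\ldots,u_r$, $r\ge 0$, and possibly empty strings $v_k,w_k$ such that*

$$
e=v_0u_1v_1\cdots u_rv_r,\qquad y=w_0u_1w_1\cdots u_rw_r,\qquad \sum_{k=0}^{r}\max(|v_k|,|w_k|)\le d. \tag{1}
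$$

*Proof:* We can turn $v_k$ into $w_k$ with at most $\max(|v_k|,|w_k|)$ operations, so Eq. (1) is sufficient.

Conversely, take at most $d$ operations that turn $e$ into $y$, and let $u_1,\ldots,u_r$ be the entries of $e$ that are never deleted or substituted. They cut every intermediate string into gaps numbered $0,\ldots,r$, and each operation acts in one gap. The operations in gap $k$ remove all of its initial content $v_k$ and create all of its final content $w_k$. An operation removes at most one symbol and creates at most one, so at least $\max(|v_k|,|w_k|)$ operations act in gap $k$. □

*Proposition 2: For integers $L_1,\ldots,L_t$ and $0\le z\le m$,*

$$
z\,[L_1\le 0,\ldots,L_t\le 0]=\mathrm{ReLU}\Big(z-m\sum_{h=1}^{t}\mathrm{ReLU}(L_h)\Big).
$$

*Proof:* The sum is $0$ if every $L_h\le 0$, and is at least $1$ otherwise. □

Let $e=e_1\cdots e_n$ be a string over $\Sigma$. Following [4], the network has $5d$ inputs from a grid $G=\{0,\Delta,2\Delta,\ldots\}\cap[0,1)$, where $\Delta>0$ is small. We allow every $\Delta$ with $|G|\ge\max(n+1,m)$, so that one input can name any position or symbol, as it does in [4]. The network has $n+d$ outputs, and it *generates* a string $y$ over $\Sigma$ when its output is $y$ followed by zeros.

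We call the network an *$E_d$-generative ReLU* if every string within edit distance $d$ of $e$ is generated by some $x\in G^{5d}$, and every $x\in G^{5d}$ generates such a string.

*Theorem 1: Let $e$ be a string of length $n\ge 1$ over $\Sigma$, and let $d\ge 1$. Then there is an $E_d$-generative ReLU with eight layers and size $\mathcal{O}(nd)$. In particular, its size is $\mathcal{O}(\max(md,nd))$.*

*Proof:* The entries of $x/\Delta$ are non-negative integers. Name the first $4d$ of them $p_j,\alpha_j,\beta_j,c_j$, $1\le j\le d$, and ignore the rest. Informally, edit $j$ acts in gap $p_j$, removes a symbol if $\alpha_j\ge1$, and creates a symbol if $\beta_j\ge1$. Put $s_0=0$, put $e_i=0$ for $i\notin\{1,\ldots,n\}$, and define

$$
s_j=\min(c_j+1,m)\qquad(1\le j\le d), \tag{2}
$$

$$
A_k=\sum_{j=1}^{d}[p_j<k,\ \alpha_j\ge 1],\qquad B_k=\sum_{j=1}^{d}[p_j<k,\ \beta_j\ge 1]\qquad(0\le k\le n+1), \tag{3}
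$$

$$
u_k=\sum_{j=0}^{d}e_{k+j}\,[A_k=j]\qquad(0\le k\le n), \tag{4}
$$

$$
y_i=\sum_{\substack{0\le k\le n,\ 0\le j\le d\\ k+j=i}}\Big(u_k\,[B_k=j]+s_j\,[B_k<j\le B_{k+1},\ k+A_k\le n]\Big)\qquad(1\le i\le n+d). \tag{5}
$$

*(i) Every input generates a string within distance $d$.* The sequences $A_k$ and $B_k$ start at $0$, are non-decreasing, and are at most $d$. Hence $k+A_k$ is strictly increasing. Let $r\le n$ be the last $k$ with $k+A_k\le n$. By Eq. (4), $u_k=e_{k+A_k}$, and so

$$
e=v_0u_1v_1\cdots u_rv_r,
$$

where $v_k$ is the part of $e_1\cdots e_n$ strictly between positions $k+A_k$ and $k+1+A_{k+1}$.

In Eq. (5), all terms with $k>r$ vanish. For $k\le r$, the first term writes $u_k$ at position $k+B_k$ if $k\ge1$. The second term writes the string $w_k=s_{B_k+1}\cdots s_{B_{k+1}}$ at positions $k+B_k+1,\ldots,k+B_{k+1}$. As $k$ runs from $0$ to $r$, these positions run through $1,\ldots,r+B_{r+1}$, once each. The output is therefore

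$$
y=w_0u_1w_1\cdots u_rw_r
$$

followed by zeros. Both $|v_k|\le A_{k+1}-A_k$ and $|w_k|=B_{k+1}-B_k$ are at most the number of indices $j$ with $p_j=k$. These numbers sum to at most $d$, so Proposition 1 applies.

*(ii) Every string $y$ within distance $d$ is generated.* Write $e$ and $y$ as in Eq. (1). Give each $k\in\{0,\ldots,r\}$ its own set of $\max(|v_k|,|w_k|)$ indices $j\in\{1,\ldots,d\}$. Set $p_j=k$ for all of them, $\alpha_j=1$ for $|v_k|$ of them, and $\beta_j=1$ for $|w_k|$ of them. Choose the $c_j\le m-1$ so that $s_1\cdots s_d$ begins with $w_0w_1\cdots w_r$, and set all remaining entries to $0$. No entry exceeds $\max(n,m-1)$, so this defines some $x\in G^{5d}$.

For $k\le r+1$, Eq. (3) gives $A_k=|v_0\cdots v_{k-1}|$ and $B_k=|w_0\cdots w_{k-1}|$. Thus $k+A_k$ is the position in $e$ of the given $u_k$ for $1\le k\le r$, and $r+1+A_{r+1}=n+1$. The $r$, $u_k$ and $w_k$ found in (i) are therefore the given ones, and $x$ generates $y$.

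*(iii) The equations form a ReLU network.* For integers, $a<b$ means $a-b+1\le0$, and an equality is a pair of inequalities. So each term of Eqs. (3)–(5) has the form in Proposition 2 with $t\le3$, where $z$ and the $L_h$ are affine in the inputs and in values defined by earlier equations. Each term thus takes two layers and at most four nodes, and there are $\mathcal{O}(nd)$ terms.

Compute the terms of Eq. (3) in layers 2–3, those of Eq. (4) in layers 4–5, and those of Eq. (5) in layers 6–7. Their sums are formed by the weights of the following layer, and layer 8 outputs the $y_i$. Since $s_j=m-\mathrm{ReLU}(m-1-c_j)$, Eq. (2) takes $d$ more nodes in layer 2. Finally, the $\mathcal{O}(n+d)$ values $s_j,A_k,B_k,u_k$ are non-negative, so one ReLU node per layer carries each of them to where it is used. The total size is $\mathcal{O}(nd)$. □

The excluded cases are degenerate. For $d=0$ the network is the constant $e$. For $n=0$ and $|G|\ge\max(2,m)$, the same proof gives size $\mathcal{O}(d)$.

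*Example 1: Take the instance of [4, Example 5], with $m=7$, $d=3$, $e=(4,1,3,7,5)$ and $y=(2,5,1,3,5)$. Keep the symbols $1,3,5$ of $e$. Gap $0$ changes from $(4)$ to $(2,5)$, and gap $2$ loses the symbol $7$. Step (ii) gives $p=(0,0,2)$, $\alpha=(1,0,1)$, $\beta=(1,1,0)$ and $c=(1,4,0)$. Then*

$$
(A_0,\ldots,A_6)=(0,1,1,2,2,2,2),\qquad (B_0,\ldots,B_6)=(0,2,2,2,2,2,2),
$$

$$
(s_1,s_2,s_3)=(2,5,1),\qquad (u_1,\ldots,u_5)=(1,3,5,0,0),
$$

*and the output is $(2,5,1,3,5,0,0,0)$.*

*Remark:* The term $md$ in [4] comes from decoding inputs by equal subintervals of $[0,1)$. The theorem does not require this decoding, but it is convenient for random inputs and is easy to add. For $\xi\in G$,

$$
\lfloor N\xi\rfloor=\sum_{h=1}^{N-1}\big[\xi/\Delta\ge\lceil h/(N\Delta)\rceil\big],
$$

and this takes every value in $\{0,\ldots,N-1\}$ when $\Delta\le1/N$. Use it in place of $\xi/\Delta$, with $N=n+1$ for $p_j$, $N=2$ for $\alpha_j$ and $\beta_j$, and $N=m$ for $c_j$. By Proposition 2, the network then has ten layers and size $\mathcal{O}(\max(md,nd))$.

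## III. $H_d$, $ED_d$ AND $EI_d$-GENERATIVE RELU

In [4, Theorems 2–4], the networks for a single kind of operation are steps towards the main theorem. Here they are obtained from the main construction by fixing $\alpha_j$ and $\beta_j$. These networks take integer inputs, namely $d$ positions and, except in the case of deletion, $d$ symbols.

The outputs of an *$H_d$-generative ReLU* are exactly the strings within Hamming distance $d$ of $e$. The outputs of an *$ED_d$-generative ReLU* (resp., *$EI_d$-generative ReLU*) are exactly the strings obtained from $e$ by $d$ deletions (resp., $d$ insertions).

*Theorem 2: Let $e$ be a string of length $n\ge1$ over $\Sigma$, and let $d\ge1$, with $d\le n$ in the case of deletion. Then there are $H_d$-, $ED_d$- and $EI_d$-generative ReLU networks with eight layers and size $\mathcal{O}(nd)$.*

The verification is in the Appendix.

## IV. CONCLUSION

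We gave a direct proof of the theorem of Ghafoor and Akutsu on generating the strings within edit distance $d$ of a given string. Once edits are located by the gaps between unchanged symbols, every input is valid, and two prefix counts determine where each symbol is read and written. The network never compares two edits with each other, so it has no layer of order $d^2$ for such comparisons, and the bound $\mathcal{O}(nd)$ holds even when $d$ is much larger than $n$.

We have not addressed the question in [4] of whether size $o(nd)$ is possible. It would also be interesting to know whether a similar encoding shortens the constructions for trees [5] and graphs [6].

## APPENDIX
## PROOF OF THE SPECIAL CASES

*Proof of Theorem 2:* Use Eqs. (3)–(5), with $p_j\in\{0,\ldots,n\}$ and $s_j\in\Sigma$ as the inputs and with $\alpha_j,\beta_j$ constant. The bounds follow from step (iii) of the proof of Theorem 1. In step (i), the choice of $r$ gives $n-r\le A_{r+1}\le d$.

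*Hamming distance.* Fix $\alpha_j=\beta_j=1$ and keep the first $n$ outputs. Since $A_k=B_k$, the generated string has length $r+A_{r+1}\ge n$, and it agrees with $e$ at the $r$ positions $k+A_k$, $1\le k\le r$. Its first $n$ symbols thus differ from $e$ in at most $n-r\le d$ places.

Conversely, let $y$ be within Hamming distance $d$ of $e$. Apply step (ii), taking the $u_k$ to be the entries at which $e$ and $y$ agree, and set $p_j=n$ for the unused indices. These indices affect only $A_{n+1}$ and $B_{n+1}$, on which the first $n$ outputs do not depend.

*Deletion.* Fix $\alpha_j=1$, $\beta_j=0$ and $s_j=1$, and keep the first $n-d$ outputs. Since $r\ge n-d$, they form the subsequence $u_1\cdots u_{n-d}$ of $e$. Step (ii), with all $w_k$ empty and $\sum_k|v_k|=d$, produces every subsequence of this length.

*Insertion.* Fix $\alpha_j=0$ and $\beta_j=1$. Then $r=n$ and $B_{n+1}=d$, so the output is $e$ with $d$ symbols inserted. Step (ii), with all $v_k$ empty and $\sum_k|w_k|=d$, produces every such string. □
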